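# Decorrelation beyond sample splitting in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate a regression fit can be if, for every finite population, it must be exactly independent of a Bernoulli subsample of its own treatment arm. Su, Mou, Ding and Wainwright achieve this independence by fitting on a second, overlapping random subset. We show that their construction cannot be improved when the subsample is drawn by independent coin flips, but is suboptimal in general. We introduce a method based on band-limited noise, whose fit uses every outcome in the subsample and is still exactly independent of it. For high-dimensional least squares, the method attains the sharp minimax constant. For estimating a mean over fine homogeneous strata, it lowers the mean-squared error from order $1/m$ to order $(\log n)/m^2$, where $m$ is the expected number of discarded units. Our lower bounds also determine the order of the excess variance that any exactly decorrelated adjustment must pay for linear, sparse and Hölder classes.

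## 1 Introduction

In a randomized experiment, the assignment mechanism alone justifies inference. This justification is weakened when the same outcomes are used twice, first to fit a regression function and then to estimate the treatment effect. For least squares with many covariates, the resulting bias can exceed the standard error [LD21].

Su, Mou, Ding and Wainwright [SMDW23] remove this bias by *decorrelation*. They write the treated group $T$ as a union of two independent Bernoulli subsets $R$ and $M$, fit on $R$, and average residuals on $M$. Given the fit, $M$ is still a Bernoulli sample of the whole finite population. Any design-based procedure for that arm therefore keeps its finite-sample guarantee, even if it was chosen after inspecting the fit. The cost is that the units in $T\setminus M$ are lost to the second stage. An efficient second stage thus leaves little data for the first.

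This reasoning needs only that the *fit* be independent of $M$. It does not need a fitting subset. We therefore ask:

> How accurate can a fit be if it may use all outcomes in its arm, but must be exactly independent of the averaging set for every population?

Because the population is arbitrary, one might expect that fitting on a subset is the only option. We prove that this is so if $M$ is obtained from $T$ by independent coin flips. In general it is false, and we establish three results.

- For least squares, the best fit is as accurate as one based on a sample whose inclusion *odds* equal the odds of $T$ minus the odds of $M$. In a balanced experiment, this halves the number of units that must be discarded for a given worst-case accuracy.
- On structured populations the gain is unbounded. The error can fall from order $m^{-1/2}$ to nearly $m^{-1}$, where $m=\mathbb E|T\setminus M|$.
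- In the worst case, exact independence has an unavoidable cost. For linear, sparse and Hölder classes, we determine the order of the smallest possible excess variance over the oracle estimator.

Section 2 describes the problem and our method. Section 3 states the main results, and Section 4 applies them to specific classes. Proofs are in Section 5 and the appendices, and Section 6 discusses limitations.

**Connection to existing methodology:** Design-based cross-fitting [LSLD25, ADHT26] uses a different fit in each fold and discards no units. It is not subject to our lower bounds, and it is the more economical choice when only a point estimate is wanted. It does not produce a single output given which the retained units form a Bernoulli sample of the population.

Data fission and thinning [RY23, LDWR25, NDGW24] produce exactly independent pieces under a specified distributional family. Adding Gaussian noise to complete a covariance, as we do below, is familiar from that literature. Differential privacy gives distribution-free guarantees for data re-use [DFH+15], but not exact independence.

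Our construction rests on the classical fact that distinct characteristic functions can agree on an interval [Fel71, §XV.2a]. Compactly supported characteristic functions have also been used to obtain perfect secrecy in relay networks [VKT15]. We use domination by product measures in the spirit of [LSS97], and one lower bound adapts the van Trees argument [GL95]. We know of no earlier study of the optimality of decorrelation.

**Notation:** We write $\|v\|_n^2=n^{-1}\sum_i v_i^2$, and identify subsets of $[n]$ with their indicator vectors. A random set with law $\mathbb B_p$ contains each unit independently with probability $p$. The characteristic function of a law or random vector $V$ is $\varphi_V$. For a probability $\pi_\star$, we put $q_\star=1-\pi_\star$ and $o_\star=\pi_\star/q_\star$. Positive constants $c,C$ may depend on the overlap parameter $\alpha$ defined below.

## 2 Problem set-up and the band-limiting method

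### 2.1 Problem set-up

The treated group is $T\sim\mathbb B_{\pi_T}$, and the covariates $x_1,\dots,x_n$ are known. The average treatment effect is a difference of two arm means, which decorrelation handles separately. We therefore consider only the treated arm. Its potential outcomes form a fixed vector $y\in[-1,1]^n$ with mean $\bar y$.

**Definition.** A *decorrelation scheme* with rate $\pi_M<\pi_T$ is a randomized map from $(T,y_T)$ to a pair $(F,M)$ with $M\subseteq T$ such that, for every $y\in[-1,1]^n$,
$$
M\sim\mathbb B_{\pi_M}\qquad\text{and}\qquad F\text{ is independent of }M. \tag{1}
$$

Both $F$ and $M$ may depend on all observed outcomes. We write $\nu_y$ for the law of $F$, and set
$$
\gamma=\pi_T-\pi_M,\qquad m=n\gamma,\qquad \omega=o_T-o_M=\frac{\gamma}{q_Tq_M}.
$$
Unless stated otherwise, we assume $\alpha\le\pi_M<\pi_T\le1-\alpha$ for a fixed $\alpha>0$.

When $F$ is a vector $\hat f$ of fitted values, the decorrelated estimator is
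$$
\hat\mu_{\rm dc}=\frac1n\sum_{i=1}^n\hat f_i+\frac1{n\pi_M}\sum_{i\in M}(y_i-\hat f_i).
$$
By (1), it is unbiased for $\bar y$, and
$$
n\,\mathbb E(\hat\mu_{\rm dc}-\bar y)^2=\mathbb E\|y-\hat f\|_n^2/o_M. \tag{2}
$$
The non-asymptotic bound in Theorem 1 of [SMDW23] also uses only property (1), applied in each arm.

### 2.2 Decorrelation via random subsets

The scheme of [SMDW23] outputs $(R,y_R)$, where $R\sim\mathbb B_{\pi_R}$ and
$$
\pi_R=\gamma/q_M,\qquad\text{equivalently}\qquad o_R=q_M\,\omega. \tag{3}
$$
Given $(T,y_T)$, its set $M$ keeps each treated unit independently with probability $\pi_M/\pi_T$. We call any scheme with this last property a *thinning scheme*.

### 2.3 Decorrelation via band-limited noise

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, normalized so that $X^\top X=nI$. The least-squares oracle is $f^*=XX^\top y/n$. Define
$$
\kappa_n^2=\max_i\|x_i\|_2^2/n,\qquad \Lambda_n=\kappa_n^2\log(4n),\qquad K_\lambda=\{t\in\mathbb R^d:\max_i|\langle t,x_i\rangle|\le\lambda\}.
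$$
For a small $\epsilon>0$, put
$$
p=\pi_M+\epsilon\gamma,\qquad r=\frac{\pi_T-p}{1-p},\qquad w=\frac{1-r}{r},\qquad s=(1+\epsilon)(1-p)n.
$$
The method uses the laws $\eta$ and $Q_u$ of Lemma 1 below with $\ell=\epsilon$, and the vector $W$ of Lemma 2 with $\lambda=\epsilon r$. Every draw uses fresh randomness.

- **Step I:** Keep each treated unit independently with probability $p/\pi_T$, obtaining $M'\sim\mathbb B_p$. Let $\Sigma=\sum_{i\notin M'}x_ix_i^\top$, and let $\mathcal G$ be the event $\{\Sigma\preceq sI\}$.
- **Step II:** For $i\in M'$, set $Y_i=y_i+\eta_i$ with $\eta_i\sim\eta$. For $i\in T\setminus M'$, draw $Y_i\sim Q_{y_i}$.
- **Step III:** On $\mathcal G$, draw $G\sim\mathcal N(0,w(sI-\Sigma))$ and form $F'=\sum_{i\in T}Y_ix_i+G+W$.
- **Step IV:** Convert $(F',M')$ to $(F,M)$ by Lemma 3, and return $\hat f=XF/n$.

To see the idea, consider the statistic $\sum_{i\in M'}y_ix_i+r^{-1}\sum_{i\in T\setminus M'}y_ix_i$. Its conditional mean is $X^\top y$ for every $M'$, and only the units outside $M'$ contribute to its error. If their errors were Gaussian with variance $w$, then adding $G$ would remove all dependence on $M'$. They are not Gaussian. Step II makes them look Gaussian at low frequencies, apart from a small noise $\eta$ that is given to every unit. The noise $W$ erases all other frequencies.

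### 2.4 Properties of the building blocks

**Lemma 1.** *There are universal constants $\ell_0\in(0,1/3]$ and $A$ with the following property. For all $r\in(0,1)$ and $\ell\in(0,\ell_0]$, there are a symmetric law $\eta$ with variance $A\ell/r$ and a probability kernel $(Q_u)_{u\in[-1,1]}$ on $\mathbb R$ such that*
$$
1-r+r\varphi_{Q_u}(t)=\exp\Big(\mathrm itu-\frac{1-r}{2r}t^2\Big)\varphi_\eta(t)\qquad\text{for all }|t|\le\ell r. \tag{4}
$$

The left side of (4) describes a variable that equals zero with probability $1-r$. On that event, one does not need to know $u$.

**Lemma 2.** *For every $\lambda>0$, there is an even Lipschitz function $\Phi\ge0$, supported on $K_\lambda$, with*
$$
\int\Phi^2=1\qquad\text{and}\qquad\int\|\nabla\Phi\|_2^2\le48\,dn\Lambda_n/\lambda^2.
$$
*There is also a centered random vector $W$ with $\varphi_W=0$ outside $K_\lambda$ and $\mathbb E\|W\|_2^2\le192\,dn\Lambda_n/\lambda^2$.*

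The third lemma turns independence on a likely event into exact independence.

**Lemma 3.** *Let $\pi_M<p\le\pi_T$, let $\delta\in(0,1/2)$, and let $\mathcal G$ be a fixed increasing family of subsets of $[n]$. Suppose that a procedure outputs $M'\subseteq T$ and a random vector $F'$ such that, for every $y$:*

- *$M'\sim\mathbb B_p$;*
- *given $M'=S$, the vector $F'$ has the same law $\nu'_y$ for all $S\in\mathcal G$.*

*If*
$$
\mathbb B_p(\mathcal G^c)\le(\delta/2)^{\log(1/\alpha)/(p-\pi_M)}, \tag{5}
$$
*then there is a decorrelation scheme with rate $\pi_M$ whose output law is a mixture of $\nu'_y$ and a point mass at zero. The point mass has weight at most $2\delta$.*

These lemmas are proved in Appendix A.

## 3 Main guarantees

### 3.1 Optimality of random subsets among thinning schemes

**Proposition 1.** *For every thinning scheme, there is a randomized function of $(R,y_R)$, with $R\sim\mathbb B_{\pi_R}$, whose law is $\nu_y$ for every $y$.*

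The proof is in Section 5.1. Any improvement on [SMDW23] must therefore change the way $M$ is drawn, as Step IV does.

### 3.2 Non-asymptotic bounds for the band-limiting method

**Theorem 1.** *There are constants $c,C$ such that, if $\Lambda_n\le c\gamma$, then Steps I–IV with a suitable $\epsilon$ define a decorrelation scheme satisfying*
$$
\sup_{y\in[-1,1]^n}\mathbb E\|\hat f-f^*\|_n^2\le\frac{d}{n\omega}\Big\{1+C\Big(\frac{\Lambda_n}{\gamma}\Big)^{1/3}\Big\}.
$$

The proof is in Section 5.2. When $\kappa_n^2\asymp d/n$, the condition is $m\gtrsim d\log n$. The dimension may thus be nearly proportional to the sample size.

### 3.3 Lower bounds for all schemes

For $f\in(-1,1)^n$, let $P_f$ be the law of independent signs $y_i\in\{-1,1\}$ with means $f_i$, and let $\bar\nu_f=\int\nu_y\,P_f(dy)$.

**Theorem 2.** *Consider any decorrelation scheme with $0\le\pi_M<\pi_T<1$.*

*(a) If its output is a vector $\hat f$, then*
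$$
\sup_{y\in\{-1,1\}^n}\mathbb E\|\hat f-f^*\|_n^2\ge\frac{d}{n\,(\sqrt\omega+14\sqrt{\Lambda_n})^2}.
$$

*(b) For any output, and any $f$ with $\|f\|_\infty\le q_M/2$,*
$$
\mathrm{KL}(\bar\nu_f\,\|\,\bar\nu_0)\le\frac{4m}{3q_M^2}\,\|f\|_n^2.
$$

The proof is in Section 5.3. Part (a) matches Theorem 1, including the constant. Part (b) lets us apply Fano's method to an arbitrary scheme as though it had a sample of size of order $m$.

### 3.4 An unbounded gain under fine stratification

Suppose that the units are partitioned in advance into cells of equal size $b$. Let $\sigma^2(y)$ be the mean squared deviation of the outcomes from their cell means.

**Theorem 3.** *Let $n\ge2$ and $b\ge(16/\alpha)\log n$.*

*(a) There is a decorrelation scheme with real output $\hat\theta$ such that, for every $y\in[-1,1]^n$,*
$$
\mathbb E(\hat\theta-\bar y)^2\le C\Big\{\frac{\sigma^2(y)}{m}+\frac{\log n}{m^2}\Big\}.
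$$

*(b) Suppose also that $b\gamma\le1$ and $m\ge\log(4n)$. Over populations with $\sigma^2(y)=0$, the worst-case mean-squared error is at least $c/m$ for every thinning scheme, and at least $c/m^2$ for every scheme.*

The proof is in Section 5.4. When $b\gamma\ll1$, a fitting subset misses most cells and cannot exploit the stratification. The averaging set meets almost every cell, and our scheme uses it to impute the missing outcomes. Independence is exact whether or not the cells are homogeneous. Running the scheme separately on disjoint subgroups gives a decorrelated regressogram.

## 4 Some consequences for specific function classes

### 4.1 Ordinary least squares

Let $\mathfrak M$ be the minimax value of $\mathbb E\|\hat f-f^*\|_n^2$ over all decorrelation schemes and $y\in[-1,1]^n$. Let $\mathfrak M_{\rm thin}$ be the same quantity for thinning schemes.

**Corollary 1.** *If $\Lambda_n/\gamma\to0$, then*
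$$
\mathfrak M\sim\frac{d}{n(o_T-o_M)}\qquad\text{and}\qquad\mathfrak M_{\rm thin}\sim\frac{\mathfrak M}{1-\pi_M}.
$$

The proof is in Appendix B.

**Choice of the discarded fraction:** Suppose $\gamma\to0$, as is required to match the oracle variance. For a worst-case squared error $\varepsilon^2$, the subset method must discard about $q_Td/\varepsilon^2$ units. Our method discards about $q_T^2d/\varepsilon^2$, and no scheme can discard asymptotically fewer.

### 4.2 Excess variance for linear, sparse and smooth classes

The oracle adjustment for a class $\mathcal F\subseteq\mathbb R^n$ averages residuals over all of $T$. Its rescaled variance is $\inf_{f\in\mathcal F}\|y-f\|_n^2/o_T$. Define
$$
\mathcal E(\mathcal F)=\inf\ \sup_{y\in[-1,1]^n}\Big\{n\,\mathbb E(\hat\mu_{\rm dc}-\bar y)^2-\inf_{f\in\mathcal F}\frac{\|y-f\|_n^2}{o_T}\Big\}.
$$
The outer infimum is over all $\pi_M\in(0,\pi_T)$ and all schemes. The fit need not belong to $\mathcal F$.

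**Corollary 2.** *Let $\pi_T\in[\alpha,1-\alpha]$ and $n\to\infty$. In (a) and (b), suppose that $X^\top X=nI$ and that $X$ has uniformly bounded entries.*

*(a) For linear functions with $4\le d=o(n/\log^2n)$, we have $\mathcal E\asymp\sqrt{d/n}$.*

*(b) For $k$-sparse linear functions with $1\le k\le d/4$ and $k\log(d/k)=o(n/\log^2n)$, we have $\mathcal E\asymp\sqrt{k\log(d/k)/n}$.*

*(c) For the unit Hölder ball of fixed order $\beta>1/2$ on $[0,1]$, with $x_i=i/n$, we have $\mathcal E\asymp n^{-2\beta/(4\beta+1)}$.*

The proof is in Appendix B. The choices of $\pi_R$ recommended in [SMDW23] incur excess variances of order $\sqrt{d\log d/n}$, $(k\log d/n)^{1/3}$ and $n^{-2\beta/(6\beta+1)}$, respectively. The last two exponents can therefore be improved. That paper also asks whether its slowly decaying higher-order terms can be avoided while keeping the independence structure. Under requirement (1), Corollary 2 gives the limit of any such improvement.

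## 5 Proofs

### 5.1 Proof of Proposition 1

By independence, $\nu_y$ is the law of $F$ given $M=\emptyset$. In a thinning scheme, the law of $T$ given $M=\emptyset$ is $\mathbb B_{\gamma/q_M}=\mathbb B_{\pi_R}$. The law of $F$ given $T$ and $M=\emptyset$ depends on $y$ only through $y_T$. This conditional kernel is the required randomized function. ∎

### 5.2 Proof of Theorem 1

Take $\epsilon=(C_0\Lambda_n/\gamma)^{1/3}$, where $C_0\ge1$ is a sufficiently large constant. Then take $c$ small enough that $\epsilon\le\ell_0$.

**Independence on $\mathcal G$:** Fix $M'\in\mathcal G$. Each unit outside $M'$ belongs to $T$ independently with probability $r$. For $t\in K_{\epsilon r}$, put $t_i=\langle t,x_i\rangle$. By (4),
$$
\begin{aligned}
\mathbb E[e^{\mathrm i\langle t,F'\rangle}\mid M']
&=\prod_{i\in M'}e^{\mathrm it_iy_i}\varphi_\eta(t_i)\prod_{i\notin M'}\big\{1-r+r\varphi_{Q_{y_i}}(t_i)\big\}\;e^{-w(s\|t\|_2^2-t^\top\Sigma t)/2}\,\varphi_W(t)\\
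&=e^{\mathrm i\langle t,X^\top y\rangle-ws\|t\|_2^2/2}\prod_{i=1}^n\varphi_\eta(t_i)\;\varphi_W(t).
\end{aligned}
$$
For $t\notin K_{\epsilon r}$, both lines vanish. Hence, given any $M'\in\mathcal G$,
$$
F'\ \overset{d}{=}\ X^\top y+\mathcal N(0,wsI)+\sum_{i=1}^n\eta_ix_i+W, \tag{6}
$$
with independent summands. This law does not depend on $M'$.

**The exceptional event:** The family $\mathcal G$ is increasing. The matrix $\Sigma$ is a sum of independent positive semidefinite matrices of norm at most $n\kappa_n^2$, and its mean is $(1-p)nI$. The matrix Chernoff bound [Tro12] gives
$$
\mathbb B_p(\mathcal G^c)\le d\exp\{-\epsilon^2(1-p)/(3\kappa_n^2)\}.
$$
We have $d\le n$, $1-p\ge\alpha$ and $\epsilon^2/\kappa_n^2=C_0\log(4n)/(\epsilon\gamma)$. Since $p-\pi_M=\epsilon\gamma$, condition (5) holds with $\delta=n^{-2}$ when $C_0$ is large. Lemma 3 now yields a decorrelation scheme.

**Risk:** We have $w=q_T/\{(1-\epsilon)\gamma\}$, so that $ws\le\frac{1+\epsilon}{1-\epsilon}\,n/\omega$. Equation (6), Lemmas 1–3 and $\|f^*\|_n\le1$ give
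$$
\mathbb E\|\hat f-f^*\|_n^2\le\frac dn\Big\{\frac{1+\epsilon}{(1-\epsilon)\omega}+\frac{A\epsilon}{r}+\frac{192\Lambda_n}{\epsilon^2r^2}\Big\}+\frac2{n^2}.
$$
Here $r\ge\gamma/2$, $\omega\le\gamma/\alpha^2$ and $\Lambda_n\le\epsilon^3\gamma$. Also $\epsilon\ge n^{-1/3}$, because $\kappa_n^2\ge1/n$. The right side is therefore at most $(1+C\epsilon)\,d/(n\omega)$. ∎

### 5.3 Proof of Theorem 2

We use two facts throughout. First, under any prior, each of $T$ and $M$ is independent of $y$, although the pair need not be. Second, under a product prior, the outcomes outside $T$ keep their prior law given $\mathcal O=(T,y_T,M,F)$.

**Part (a):** We may assume that the risk is finite. Fix $\lambda\in(0,1)$. Draw $\theta$ from the density $\Phi^2$ of Lemma 2, and then draw $y\sim P_{X\theta}$. With $\mu_i=\langle x_i,\theta\rangle$, define the scores
$$
\zeta_S=\sum_{i\in S}\frac{y_i-\mu_i}{1-\mu_i^2}\,x_i\quad(S\subseteq[n]),\qquad\zeta_0=\frac{2\nabla\Phi(\theta)}{\Phi(\theta)}.
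$$
They satisfy
$$
\mathcal I:=\mathbb E\|\zeta_{[n]}\|_2^2\le\frac{nd}{1-\lambda^2},\qquad\mathcal J:=\mathbb E\|\zeta_0\|_2^2\le\frac{192\,nd\Lambda_n}{\lambda^2}.
$$
Let $Z=X^\top(\hat f-y)$, so that $\|Z\|_2\le n\|\hat f-f^*\|_n$. We have three identities:
$$
\mathbb E\langle Z,\zeta_{[n]}+\zeta_0\rangle=0,\qquad
\mathbb E\langle Z,\zeta_{M^c}\rangle=q_M\,\mathbb E\langle Z,\zeta_{[n]}\rangle,\qquad
\mathbb E\langle Z,\zeta_{T^c}\rangle=-q_T\,nd.
$$

- For the first, $\zeta_{[n]}+\zeta_0$ is the score of the compactly supported Lipschitz posterior density of $\theta$ given $y$. It has conditional mean zero, and $Z$ is independent of $\theta$ given $y$.
- For the second, $M$ is independent of $Z$ given $(\theta,y)$.
- For the third, $\mathbb E[\zeta_{T^c}\mid\theta,\mathcal O]=0$, while $\mathbb E\langle X^\top y,\zeta_{T^c}\rangle=q_T\sum_i\|x_i\|_2^2$.

Consequently, $V=\zeta_{M^c}/q_M-\zeta_{T^c}/q_T+\zeta_0$ satisfies $\mathbb E\langle Z,V\rangle=nd$. The two facts above, applied given $\theta$, also yield
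$$
\mathbb E\|\zeta_{M^c}\|_2^2=q_M\mathcal I,\qquad\mathbb E\langle\zeta_{M^c},\zeta_{T^c}\rangle=\mathbb E\|\zeta_{T^c}\|_2^2=q_T\mathcal I.
$$
Both $\zeta_{M^c}$ and $\zeta_{T^c}$ are centered given $\theta$, so they are uncorrelated with $\zeta_0$. Hence
$$
\mathbb E\|V\|_2^2=(1/q_T-1/q_M)\mathcal I+\mathcal J=\omega\mathcal I+\mathcal J.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\hat f-f^*\|_n^2\ge\frac{d^2}{\omega\mathcal I+\mathcal J}\ge\frac dn\Big(\frac{\omega}{1-\lambda^2}+\frac{192\Lambda_n}{\lambda^2}\Big)^{-1}.
$$
The minimum over $\lambda$ of the expression in parentheses is $(\sqrt\omega+\sqrt{192\Lambda_n})^2$.

**Part (b):** Let $\mathbb P$ be the joint law of $(y,T,M,F)$ when $y\sim P_f$. Put $f'=-o_Mf$, so that $\pi_Mf+q_Mf'=0$ and $\|f'\|_\infty\le1/2$. Define a second law by
$$
\frac{d\mathbb Q}{d\mathbb P}=\prod_{i\notin M}L_i,\qquad L_i=\frac{1+f'_iy_i}{1+f_iy_i}.
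$$
Under $\mathbb Q$, we still have $M\sim\mathbb B_{\pi_M}$. Given $M$, the outcomes are independent, with means $f_i$ on $M$ and $f_i'$ elsewhere. Marginally, then, $y\sim P_0$. The law of $F$ given $(y,M)$ is unchanged, and equals $\nu_y$ by (1). Thus $F\sim\bar\nu_0$ under $\mathbb Q$.

Integrating out $y_{T^c}$ shows that the likelihood ratio for $\mathcal O$ is $\prod_{i\in T\setminus M}L_i$. By data processing,
$$
\mathrm{KL}(\bar\nu_f\|\bar\nu_0)\le\sum_i\mathbb E_{\mathbb P}[(T_i-M_i)\log(1/L_i)]=\gamma\sum_i\mathbb E_{\mathbb P}\log(1/L_i)\le\gamma\sum_i\frac{(f_i-f_i')^2}{1-f_i'^2}.
$$
The last step bounds each divergence by the $\chi^2$-divergence. Since $f-f'=f/q_M$, the claim follows. ∎

### 5.4 Proof of Theorem 3

Put $p=\pi_M+\gamma/2$, $r=\alpha\gamma/6$ and $\rho=r/b$. An *edge* is an ordered pair of distinct units in the same cell.

**Sampling edges inside $T$:** Let $M'\sim\mathbb B_p$ and $U\sim\mathbb B_r$, and let $H$ contain each edge with probability $\rho$, all independently. We claim that the union of $M'$, $U$ and the endpoints of $H$ is stochastically dominated by $\mathbb B_{\pi_T}$.

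Consider a product law with marginals $p_k\in[\alpha,1-\alpha]$, and add both $i$ and $j$ with probability $\rho$. The result is dominated by the product law in which $p_i$ and $p_j$ are raised by $\rho/\alpha$. It suffices to check the four nontrivial increasing events on two coordinates. The two single-coordinate events are immediate, and the other two follow from
$$
p_ip_j+\rho\le(p_i+\tfrac\rho\alpha)(p_j+\tfrac\rho\alpha),\qquad(1-\rho)(1-p_i)(1-p_j)\ge(1-p_i-\tfrac\rho\alpha)(1-p_j-\tfrac\rho\alpha).
$$
Union with an independent set preserves domination, so we may add the edges one at a time. Each unit lies in fewer than $2b$ edges. Its final marginal is at most $p+r+2r/\alpha\le\pi_T$, which proves the claim.

By Strassen's theorem [Str65], there is a coupling in which this union lies in $T$. We draw $(M',U,H)$ from its conditional law given the observed $T$.

**The output:** Call a cell *good* if the number $k$ of its units in $M'$ is at least $\alpha b/2$, and *bad* otherwise. Let $B$ be the set of units outside $M'$ in bad cells. Put $\tilde y_i=y_i$ on $M'$ and $\tilde y_i=0$ on $B$. For every other unit, let $\tilde y_i$ be the mean outcome over the part of $M'$ in its cell.

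For an edge $e=(i,j)$, let $s_e=2(y_i-y_j)/(\alpha b)$. Let $u_e=\alpha b/(2k)\le1$ if its cell is good, $i\notin M'$ and $j\in M'$, and let $u_e=0$ otherwise. Then
$$
n\bar y=\sum_i\tilde y_i+\sum_es_eu_e+\sum_{i\in B}y_i. \tag{7}
$$

For $v\in\{r,\rho\}$, let $Q^v_u$ be the kernel of Lemma 1 with rate $v$ and $\ell=\ell_0$. Let $\Theta_v$ be the convolution of the corresponding $\eta$ with $\mathcal N(0,(1-v)/v)$. It is centered, with variance at most $C/v$. Lemma 2, applied to the single covariate $x_1=1$, gives a centered $W$ with $\mathbb EW^2\le C/r^2$ and $\varphi_W(t)=0$ for $|t|>\ell_0\alpha r/4$.

Let $\mathcal G$ be the increasing event that the bad cells contain at most $K$ units, where the integer $K$ is chosen below. On $\mathcal G$, set
$$
F'=\sum_i\tilde y_i+\sum_{e\in H}s_eY_e+\sum_{i\in B\cap U}Y_i+\sum_{j=1}^{K-|B|}\xi_j+W,
$$
with independent draws $Y_e\sim Q^\rho_{u_e}$, $Y_i\sim Q^r_{y_i}$ and $\xi_j\sim\Theta_r$. Every outcome used here is observed.

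On the support of $\varphi_W$, we have $|t|\le\ell_0r$ and $|s_et|\le\ell_0\rho$. Equations (4) and (7) therefore give, for all $t$,
$$
\mathbb E[e^{\mathrm itF'}\mid M']=e^{\mathrm itn\bar y}\prod_e\varphi_{\Theta_\rho}(s_et)\;\varphi_{\Theta_r}(t)^K\varphi_W(t).
$$
This does not depend on $M'\in\mathcal G$. Since $\sum_es_e^2=8n\sigma^2(y)/(\alpha^2b)$, the common law has mean $n\bar y$ and variance at most $C\{n\sigma^2(y)/r+K/r+1/r^2\}$.

By the Chernoff bound, a cell is bad with probability at most $e^{-\alpha b/8}$. With $j=\lfloor K/b\rfloor+1$, the assumption on $b$ gives
$$
\mathbb B_p(\mathcal G^c)\le(ne^{-\alpha b/8})^j\le e^{-\alpha K/16}.
$$
Thus (5) holds with $\delta=n^{-2}$ and $K=\lceil C\gamma^{-1}\log n\rceil$. Applying Lemma 3 and setting $\hat\theta=F/n$ proves (a).

**Lower bound for thinning schemes:** By Proposition 1, it suffices to consider functions of $(R,y_R)$. When $y$ is constant on cells, these data can be simulated from the set of cells that $R$ meets, together with their values. Cells are met independently, each with odds
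$$
(q_M/q_T)^b-1\le e^{b\gamma/\alpha}-1\le Cb\gamma.
$$
Apply Theorem 2(a) to the $n/b$ cells, with an intercept as the only covariate and an empty averaging set. The risk is at least $(\sqrt{Cm}+14\sqrt{\log(4n)})^{-2}\ge c/m$.

**Lower bound for all schemes:** Choose a union $S$ of cells with $1/\gamma\le|S|\le2/\gamma$. The populations $y=0$ and $y=\mathbf 1_S$ have means at least $1/m$ apart. The measure $\mathbb P(F\in\cdot\,,\ T\cap S=\emptyset)$ is the same for both, and has mass $q_T^{|S|}$. For each of them, it is bounded by
$$
\mathbb P(F\in\cdot\,,\ M\cap S=\emptyset)=q_M^{|S|}\nu_y(\cdot).
$$
The two output laws thus share a component of mass at least $(q_T/q_M)^{|S|}\ge e^{-2/\alpha}$. One of the two risks is therefore at least $c/m^2$. ∎

## 6 Discussion

Exact, distribution-free independence does not require fitting on a separate subset. A fit can use the outcomes of the averaging set, and doing so gives a sharp constant-factor gain for least squares and a nearly quadratic gain under fine stratification. Three limitations remain.

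First, the gain in Theorem 1 is a worst-case gain. The noise is calibrated to the range of the outcomes, so least squares on a subset can do better when the residuals are small. We do not know the optimal accuracy for each individual population.

Second, Lemma 3 and the edge sampling in Theorem 3 rely on Strassen couplings. These do not depend on the outcomes, but we have not given an efficient algorithm for sampling from them. Steps I–III need no such coupling, and already give exact independence conditionally on $\mathcal G$.

Third, our results concern Bernoulli assignment and, as in [SMDW23], independence within each arm. The corresponding limits under complete randomization remain open.

## Appendix A Construction of the building blocks

### A.1 Proof of Lemma 1

All constants in this proof are universal. Let $\psi(x)\propto(1+x^2)^{-2}$ be a probability density; its variance is one. Put $\lambda=\ell r$, $\psi_\lambda(x)=\lambda\psi(\lambda x)$ and $a=A\ell^3$. Define
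$$
\eta=(1-ra)\delta_0+ra\,\psi_\lambda,
$$
which has variance $A\ell/r$. Let $g$ and $h$ be the characteristic functions of
$$
N_1=\mathcal N\Big(u,\frac{1-r}r\Big)\qquad\text{and}\qquad N_2=\mathcal N\Big(\frac ur,\frac{(1-r)(1-u^2)}{r^2}\Big),
$$
respectively. Rearranging (4), we need, on $[-\lambda,\lambda]$,
$$
\varphi_{Q_u}=(1-a)h+a\,g\,\varphi_{\psi_\lambda}+D,\qquad\text{where }D=\Big\{1+\frac{g-1}r-h\Big\}+a(h-g). \tag{8}
$$

Substitute $t=rz$. The functions $g$, $h$ and $1+(g-1)/r$ are entire in $z$. They are bounded on the complex unit disc, uniformly in $r$ and $u$. The last two both have the expansion
$$
1+\mathrm iuz-\tfrac12(1-r+ru^2)z^2+O(z^3).
$$
By the Schwarz lemma, $|D(rz)|\le C(|z|^3+a|z|)$ for $|z|\le1$.

Let $\chi$ be a smooth even function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Since $\ell\le1/3$, Cauchy's estimates bound $v\mapsto D(\lambda v)\chi(v)$ and its first four derivatives by $C(\ell^3+a\ell)$. By Fourier inversion and integration by parts, $D(t)\chi(t/\lambda)=\int e^{\mathrm itx}E(x)\,dx$ for a function $E$ with
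$$
|E|\le C_1(\ell^3+a\ell)\psi_\lambda.
$$
The function $E$ is real because $D(-t)=\overline{D(t)}$. It integrates to zero because $D(0)=0$.

If $V\sim N_1$, then $\mathbb E(\lambda V)^2\le\ell^2r\le1/9$, so $|\lambda V|\le1$ with probability at least $1/2$. Also, $\psi(x-v)\ge\psi(x)/9$ for $|v|\le1$. Hence $N_1*\psi_\lambda\ge\psi_\lambda/18$.

Choose $A=36C_1$, and then choose $\ell_0\le\min\{1/3,1/A\}$. This gives $a\le1$ and $|E|\le a\psi_\lambda/18$. Therefore
$$
Q_u=(1-a)N_2+a\,N_1*\psi_\lambda+E(x)\,dx
$$
is a probability measure satisfying (8). The formula is measurable in $u$. ∎

### A.2 Proof of Lemma 2

The function $N(t)=\max_i|\langle t,x_i\rangle|/\lambda$ is $L$-Lipschitz with $L^2=n\kappa_n^2/\lambda^2$. Let $g$ be the density of $\mathcal N(0,vI)$, where $1/v=8L^2\log(4n)$. Under $g$, a union bound gives $\mathbb P(N>1/2)\le1/2$. Thus $\Phi_0=(1-N)_+\sqrt g$ satisfies
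$$
\int\Phi_0^2\ge\frac18,\qquad\int\|\nabla\Phi_0\|_2^2\le2L^2+\frac d{2v}\le6dL^2\log(4n).
$$
Normalizing $\Phi_0$ proves the first claim.

For the second, construct $\Phi$ with $\lambda/2$ in place of $\lambda$. Give $W$ the density $(2\pi)^{-d}|\widehat\Phi|^2$, where $\widehat\Phi$ is the Fourier transform. Then $\varphi_W=\Phi*\Phi$ is supported on $K_\lambda$. By Plancherel's identity, $\mathbb E\|W\|_2^2=\int\|\nabla\Phi\|_2^2$. ∎

### A.3 Proof of Lemma 3

Let $u_0=\mathbb B_p(\mathcal G^c)$. If $u_0=0$, independent thinning of $M'$ suffices, so assume $u_0>0$. Set $J=1$ if $M'\notin\mathcal G$ or if an independent coin with success probability $\delta$ succeeds. Otherwise set $J=0$. Output $F=F'$ if $J=0$, and $F=0$ if $J=1$. Then $F$ and $M'$ are independent given $J$.

We show that both conditional laws of $M'$ given $J$ stochastically dominate $\mathbb B_{\pi_M}$. Given $J=0$, the law is $\mathbb B_p(\cdot\mid\mathcal G)$, which dominates $\mathbb B_p$ by Harris's inequality.

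Given $J=1$, the law is $(1-v)\mathbb B_p+v\,\mathbb B_p(\cdot\mid\mathcal G^c)$ for some $v\le u_0/\delta$. A decreasing event $\mathcal D$ with $\mathbb B_p(\mathcal D)=u$ receives mass at most
$$
L(u)=(1-v)u+v\min\{1,u/u_0\}.
$$
We use the inequality $\mathbb B_{q^k}(\mathcal A)\le\mathbb B_q(\mathcal A)^k$, valid for increasing events $\mathcal A$ and real $k\ge1$ [Gri99, Theorem 2.38]. Applied to the complements of the random sets, it gives
$$
\mathbb B_{\pi_M}(\mathcal D)\ge u^\vartheta,\qquad\text{where }\vartheta=\frac{\log(1-\pi_M)}{\log(1-p)}\le1-\frac{p-\pi_M}{\log(1/\alpha)}.
$$
Condition (5) implies $u_0\le u_0^{1-\vartheta}\le\delta/2$. Hence $\mathbb P(J=1)\le2\delta$, and $L(u_0)\le2u_0/\delta\le u_0^\vartheta$.

The function $L$ is affine on $[0,u_0]$ and on $[u_0,1]$, with $L(0)=0$ and $L(1)=1$. By concavity of $u^\vartheta$, we have $L(u)\le u^\vartheta$ for all $u$. This proves the domination.

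By Strassen's theorem, we can draw $M\subseteq M'$, using only $(M',J)$ and fresh randomness, so that $M\sim\mathbb B_{\pi_M}$ given either value of $J$. Then $M$ is independent of $(J,F)$. ∎

## Appendix B Proofs of corollaries

### B.1 Proof of Corollary 1

Since $\omega\ge\gamma$, the first claim follows from Theorems 1 and 2(a).

For thinning schemes, apply Proposition 1, and then apply Theorem 2(a) with $(\pi_R,0)$ in place of $(\pi_T,\pi_M)$. Since $o_R\ge\gamma$, this gives the lower bound $(1-o(1))\,d/(no_R)$. The fit with coefficient vector $(n\pi_R)^{-1}\sum_{i\in R}y_ix_i$ has risk at most $d/(no_R)$. Equation (3) completes the proof. ∎

### B.2 Proof of Corollary 2

**A packing bound:** Suppose that $\mathcal F$ contains $N\ge4$ vectors satisfying
$$
\|f^j\|_\infty\le\alpha/2,\qquad\|f^j\|_n\le C\varrho,\qquad\|f^j-f^l\|_n\ge\varrho\quad(j\ne l).
$$
We claim that
$$
\mathcal E(\mathcal F)\ge c\min\Big\{\varrho^2,\ \frac{\log N}{n\varrho^2}\Big\}. \tag{9}
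$$

By (2), we may clip $\hat f$ to $[-1,1]^n$. Draw $f$ uniformly from the packing, and then draw $y\sim P_f$. Put
$$
v=\mathbb E\|y-f\|_n^2\ge\tfrac34,\qquad D=\mathbb E\|\hat f-f\|_n^2,\qquad D_0=\frac1{nq_M}\mathbb E\sum_{i\notin T}(\hat f_i-f_i)^2.
$$
Since $M$ is independent of $(f,y,\hat f)$, we have $D\le D_0+4\gamma/q_M$. For the same reason,
$$
\mathbb E\|y-\hat f\|_n^2=\frac1{nq_M}\mathbb E\sum_{i\notin M}(y_i-\hat f_i)^2\ge\frac1{nq_M}\mathbb E\sum_{i\notin T}(y_i-\hat f_i)^2=\frac{q_T}{q_M}v+D_0.
$$
The oracle's average rescaled variance is at most $v/o_T$. The average excess variance is therefore at least
$$
vq_T\Big(\frac1{\pi_M}-\frac1{\pi_T}\Big)+\frac{D_0}{o_M}\ge c(\gamma+D).
$$
If $n\gamma\varrho^2\le c\log N$ for a small enough $c$, then Theorem 2(b) bounds each $\mathrm{KL}(\bar\nu_{f^j}\|\bar\nu_0)$ by $\frac14\log N$. Fano's inequality then gives $D\ge\varrho^2/16$. Otherwise $\gamma\ge c\log N/(n\varrho^2)$. This proves (9).

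**Lower bounds:** For (b), there are $N\ge4$ supports of size $k$, with pairwise Hamming distances at least $k/2$, such that $\log N\ge ck\log(d/k)$ [Mas07, Lemma 4.10]. If that lemma yields fewer than four supports, use four disjoint ones.

On each support, take coefficients $\pm\varrho\sqrt{2/k}$. By Hoeffding's inequality, the signs can be chosen so that $\|f^j\|_\infty\le C\varrho\sqrt{\log(4n)}$. With $\varrho^4=k\log(d/k)/n$, this bound tends to zero, and (9) applies. Taking $k=\lfloor d/4\rfloor$ gives (a).

For (c), the standard bump construction [Tsy09, §2.6] gives a $\varrho$-separated family with $\|f^j\|_\infty\le C\varrho$ and $\log N\ge c\varrho^{-1/\beta}$. Take $\varrho=n^{-\beta/(4\beta+1)}$.

**Upper bounds:** Use the subset scheme with $\gamma\le\alpha/2$. Give each unit of $R$ a Poisson multiplicity with parameter $\log(1/q_R)$, conditioned to be positive, and shuffle the resulting list. This produces an i.i.d. sample from the finite population. Its size $N'$ is Poisson with mean at least $m$, so $\mathbb E(N'+1)^{-a}\le m^{-a}$ for $a\in(0,1]$.

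For $N'$ i.i.d. observations with bounded responses, the following expected excess square losses are attainable without a correctly specified model:

- $Cd/(N'+1)$ over linear functions [FW02];
- $C\log K/(N'+1)$ over $K$ bounded functions [Aud09];
- $C(N'+1)^{-2/(2+a)}$ over a bounded class whose empirical metric entropy at scale $t$ is $O(t^{-a})$ with $a<2$ [RST17].

For sparse functions, fit and clip a linear predictor for each support on half of the sample, and aggregate on the other half. This gives $Ck\log(d/k)/(N'+1)$. For the Hölder ball, $a=1/\beta$.

By (2), the excess variances in the three cases are at most constant multiples of
$$
\gamma+\frac d{n\gamma},\qquad\gamma+\frac{k\log(d/k)}{n\gamma},\qquad\gamma+(n\gamma)^{-2\beta/(2\beta+1)}.
$$
Minimizing over $\gamma$ gives the stated rates. ∎
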